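\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ms}{\mathsf}
\newcommand{\twin}[1]{\overset{#1}{\sim}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Identifiability of Jumps from Sparse Sample Paths]{Identifiability of Jumps: When Two Observations per Path Cannot Tell a L\'evy-Driven SDE from a Continuous Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article asks whether the jumps of a stochastic differential equation (SDE) are visible in sparse functional data when the model is not taken for granted. We consider a linear SDE with non-degenerate Brownian and L\'evy noise. Suppose that the L\'evy density is continuous and at least $c\,y^{-2}e^{-y^2/c}$ for some $c>0$, as for normal inverse Gaussian, Meixner and two-sided stable noise of index at least one. We construct a process with continuous paths that has exactly the same two-time marginals as the solution. Two observations per path then carry no evidence of jumps, however many paths are sampled. In contrast, the two-time marginals determine the mean jump measure, among all c\`adl\`ag processes, if the upward or the downward jumps have finite variation. The three-time marginals determine it for every L\'evy measure. For two-sided tempered stable noise, a continuous twin therefore exists if and only if both indices are at least one. We also give a strongly consistent test for jumps from three noisy observations per path. It needs mild conditions on the design and the errors and, under the alternative, a known bound on the increments and a non-lattice condition on the jumps.
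\end{abstract}

\maketitle

\section{Introduction}

SDEs driven by L\'evy noise describe systems that combine gradual fluctuation with abrupt change (see, e.g., \cite{JS,Sato}). When one path is recorded at high frequency, its jumps can be tested for directly \cite{AJ}. Longitudinal studies give data of another kind: many independent paths, each measured with error at a few random times. Functional data analysis handles such data by pooling across paths \cite{YMW}. This approach was brought to Brownian SDEs by Mohammadi, Santoro and Panaretos \cite{MSP}, and to SDEs with jumps by Jha, Dhar and Panda \cite{JDP}. Both works allow as few as $r=2$ observations per path.

With $r$ observations per path, even infinitely many paths reveal no more than the $r$-time marginals of the process. Before estimating the jumps, one should therefore ask whether these marginals show that the paths jump at all. We find that the answer depends on the activity of the small jumps, and that it changes at the activity of the Cauchy process.

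\subsection{The stochastic model}

On $[0,1]$ we consider
\begin{equation}\label{SDE}
dX(t)=\mu(t)X(t)\,dt+\sigma(t)\,dW(t)+\int_{|y|\le1}\xi(t)\,y\,\tilde\eta(dt,dy)+\int_{|y|>1}\xi(t)\,y\,\eta(dt,dy).
\end{equation}
Here $W$ is a Brownian motion, $\eta$ is a Poisson random measure with L\'evy measure $\nu$, and $\tilde\eta$ is its compensated version. The objects $W$, $\eta$ and $X(0)$ are independent.

The model of \cite{JDP} is the case $\nu=\lambda\delta_1$. The estimators there use the mean and the covariance, which involve $\sigma$ and $\xi$ only through $\sigma^2+\lambda\xi^2$ \cite[Propositions 3.1 and 3.2]{JDP}. These moments cannot separate jumps from diffusion.

The full bivariate laws seem to remove the difficulty. An increment over time $h$ exceeds a fixed size with probability of order $h$ when there are jumps, and with probability $o(h)$ for a diffusion. However, this argument presupposes the model. A probability of order $h$ may also come from a fraction $h$ of the paths that are continuous and oscillate on the time scale $h$. The question is whether such paths can reproduce every bivariate law of \eqref{SDE} exactly.

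\subsection{Novelties and technical challenges}

Let the coefficients be continuous, with $\sigma,\xi>0$. We prove the following.
\begin{itemize}
\item \emph{A continuous twin.} If $\nu$ has a continuous density bounded below by $c\,y^{-2}e^{-y^2/c}$, then some process with continuous paths has the same two-time marginals as $X$ (Theorem \ref{thm-twin}). Almost every path of $X$ has a dense set of jumps.
\item \emph{The number of observations needed.} If the jumps of one sign have finite variation, every c\`adl\`ag process with the two-time marginals of $X$ has the mean jump measure of $X$. With three-time marginals this holds for every $\nu$. No Markov, semimartingale or moment condition is placed on the competing process. Together with the first result, this gives an exact threshold for two-sided tempered stable noise (Theorem \ref{thm-number}).
\item \emph{A test.} With three observations per path, and under the conditions of Section \ref{sec-test}, jumps can be detected consistently without knowing the law of the errors (Theorem \ref{thm-test}).
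\end{itemize}

Most work on processes with prescribed marginals concerns one-time marginals \cite{Gy,HK,BC,BLPS}. Feller \cite{Fe} gave non-Markov processes that satisfy the Chapman--Kolmogorov equations. The closest earlier result is due to F\"ollmer, Wu and Yor \cite{FWY}, who constructed non-Brownian processes with the $k$-time marginals of Brownian motion. For $k\ge2$ these are continuous, like the process they imitate. It is also classical that, for $\alpha\ge1$, a random multiple of a continuous Gaussian process can match the law of each single increment of a symmetric $\alpha$-stable process (see \cite[Chapter 7]{ST}). It does not match the bivariate laws.

In the other direction, the criteria of Dobrushin \cite{Do} and Chentsov \cite{Ch} deduce regularity of paths from marginals, and A\"{\i}t-Sahalia \cite{Ai} recognizes diffusions from transition densities within the Markov class. We know of no earlier continuous process with the bivariate laws of a L\'evy process with jumps on the line.

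\textbf{Technical challenges.} Replacing a jump by a steep ramp changes the marginals slightly, whereas we need equality. Three difficulties arise.
\begin{itemize}
\item The error must be cancelled exactly, at all time scales, by a positive measure on continuous paths. We do this with rare, rapidly oscillating paths.
\item The law of $X$ contains no such paths. They have to be obtained in exchange for a part of the small jumps.
\item This exchange leaves a remainder with infinitely many jumps, to which the construction must apply again.
\end{itemize}

\subsection{A motivating example}\label{sec-example}

Let $O$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|u|}$, and let $\Sigma$ be an independent $\frac12$-stable subordinator. Then $O(\Sigma(t))$ is a pure-jump Markov process, of the type used for commodity prices in \cite{LL}. Its values at $s<t$ form a standard normal pair with random correlation $e^{-(\Sigma(t)-\Sigma(s))}$. This correlation has the law of $e^{-\Sigma(1)(t-s)^2}$. Hence the same two-time marginals arise from a Gaussian process with the random covariance $e^{-\Sigma(1)(t-s)^2}$, whose paths are analytic.

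The example depends on stationarity and reversibility, which \eqref{SDE} lacks. A variant of it supplies our oscillating paths.

\subsection{Organization of the Article}

Section 2 gives the definitions and assumptions. Section 3 relates marginals to jumps, and Section 4 constructs the test. The main results are stated in Section 5. Section 6 contains the proof of Theorem \ref{thm-twin}.

\section{Mathematical Framework and Preliminaries}

All processes are real and c\`adl\`ag on $[0,1]$, unless another time set is indicated. We write $\|\cdot\|$ for the supremum norm and l.s.c.\ for lower semicontinuous.

\begin{definition}
We write $Z\twin{r}X$ if $(Z(t_1),\dots,Z(t_r))$ and $(X(t_1),\dots,X(t_r))$ have the same law for all $t_1,\dots,t_r\in[0,1]$. A continuous twin of $X$ is a process $Z\twin{2}X$ with continuous paths.
\end{definition}

\begin{definition}
The mean jump measure of $Z$ is
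\[
\mathcal N_Z=\E\sum_{t:\,Z(t)\ne Z(t-)}\delta_{(t,\,Z(t-),\,Z(t))}.
\]
We denote by $r^*(X)$ the least $r$ such that $\mathcal N_Z=\mathcal N_X$ for every c\`adl\`ag process $Z\twin{r}X$.
\end{definition}

\textbf{Assumptions.} The law of $X(0)$ is arbitrary. Conditions (A2) and (A3) describe two mutually exclusive regimes.

\textbf{(A1)} (Coefficients.) The functions $\mu,\sigma,\xi$ are deterministic and continuous on $[0,1]$, with $\sigma>0$ and $\xi>0$. Moreover, $\nu\ne0$.

\textbf{(A2)} (At least Cauchy activity.) The measure $\nu$ has a density, continuous on $\R\setminus\{0\}$, with $\nu(y)\ge c\,y^{-2}e^{-y^2/c}$ for some $c>0$.

\textbf{(A3)} (Finite variation on one side.) At least one of $\int_{(0,1]}y\,\nu(dy)$ and $\int_{[-1,0)}|y|\,\nu(dy)$ is finite.

\subsection{Removing the drift}\label{sec-drift}

Let $\mathcal S$ be the class of It\^o semimartingales whose drift $b_t$, diffusion rate $c_t$ and jump kernel $\nu_t$ satisfy
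\[
|b_t|+c_t+\int(1\wedge y^2)\,\nu_t(dy)\le K
\]
for a constant $K$; see \cite[Chapter II]{JS}. Under (A1), the process $\exp(-\int_0^t\mu)X(t)$ solves \eqref{SDE} with $\mu=0$ and new positive continuous coefficients $\sigma,\xi$. It has independent increments and belongs to $\mathcal S$. Multiplication by a positive continuous function affects neither $r^*$ nor the existence of a continuous twin. For these questions we may therefore take $\mu=0$.

\subsection{Measurement Scheme}

For independent copies $Z_i$ of a latent process $Z$, we observe the times $T_{ij}$ and
\begin{equation}\label{data}
Y_{ij}=Z_i(T_{ij})+U_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,r.
\end{equation}
The times of each path are the ordered values of $r$ independent draws from a density on $[0,1]$. The errors are i.i.d., and paths, times and errors are mutually independent. The law of the data thus depends on $Z$ only through its $r$-time marginals. The test uses one further condition.

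\textbf{(A4)} (Design and errors.) The design density is bounded away from zero. A number $u>0$ is given such that the characteristic function of $U_{ij}$ is non-zero at $u$ and at $2u$.

If the errors have variance $\varrho^2$, any $u<1/(2\varrho)$ will do.

\subsection{Methodology}

The twin is built in three steps.
\begin{itemize}
\item[\textbf{Step 1.}] We show that one jump can be replaced by a ramp at no cost, provided that rapid waves occur with positive probability, however small (Lemma \ref{lem-hide}).
\item[\textbf{Step 2.}] We find a L\'evy process of Cauchy activity which, on an event of positive probability, has the two-time marginals of a continuous process carrying these waves (Lemma \ref{lem-aux}).
\item[\textbf{Step 3.}] We split off from $X$ infinitely many small copies of this process and use them to remove the jumps one at a time (Sections \ref{sec-one} and \ref{sec-all}).
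\end{itemize}
The positive results rest on the opposite idea. When the marginals force an integrable number of oscillations, rare paths cannot imitate jumps.

\section{Relations between Marginals and Jumps}

Let $\mathcal D_k$ be the set of closed dyadic intervals of length $2^{-k}$ in $[0,1]$. For $I=[s,t]$, put $\Delta_IZ=Z(t)-Z(s)$, and let $I',I''$ be the two halves of $I$. For $a<b$, let $N_k(a,b)$ count the intervals in $\mathcal D_k$ at whose endpoints the process takes one value below $a$ and one above $b$.

\begin{lemma}\label{lem-dom}
Let $Z\twin{2}X$. If both processes satisfy $\E\sup_kN_k(a,b)<\infty$ for all $a<b$, then $\mathcal N_Z=\mathcal N_X$.
\end{lemma}

\begin{proof}
Let $\varphi(t,x,x')$ be continuous with compact support in $\{x\ne x'\}$. For every c\`adl\`ag path,
\[
\sum_{[s,t]\in\mathcal D_k}\varphi(t,Z(s),Z(t))\longrightarrow\sum_t\varphi(t,Z(t-),Z(t)).
\]
By compactness, the left side is bounded by $\|\varphi\|$ times a fixed finite sum of counts $N_k(a,b)$. Its mean is the same for $Z$ and $X$. Dominated convergence gives the claim.
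\end{proof}

\begin{proposition}\label{prop-two}
Let $X\in\mathcal S$ satisfy $\E\int_0^1\int_{y<0}(1\wedge|y|)\,\nu_t(dy)\,dt<\infty$. If $Z\twin{2}X$, then $\mathcal N_Z=\mathcal N_X$.
\end{proposition}

\begin{proof}
\emph{Step 1: A pathwise bound.} Put $\epsilon_k=2^{-k/4}$. For $I\in\mathcal D_k$, let $d_I=1\wedge(\Delta_IZ)^-$ and $\psi_I=(d_I-\epsilon_k)^+$. Since $d_I\le d_{I'}+d_{I''}$,
\[
\psi_I\le\psi_{I'}+\psi_{I''}+\epsilon_k\one\{d_I>\epsilon_k\}.
\]
By iteration, the sum of $\psi_I$ over any finite non-overlapping family of dyadic intervals is at most
\[
\Xi=\liminf_{k}\sum_{I\in\mathcal D_k}\psi_I+\sum_k\epsilon_k\,\#\{I\in\mathcal D_k:d_I>\epsilon_k\}.
\]
Let $\epsilon=1\wedge(b-a)$, and choose $m$ with $2\sum_{k>m}\epsilon_k\le\epsilon/2$. An interval with dyadic endpoints and length below $2^{-m}$ splits into dyadic intervals, at most two from each generation $k>m$. If $Z$ falls by at least $\epsilon$ over it, the pieces satisfy $\sum\psi_I\ge\epsilon/2$. So $Z$ has at most $2^m+2\Xi/\epsilon$ non-overlapping falls of that size between dyadic times. Between two upward passages of $[a,b]$ there is such a fall. Hence
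\[
\sup_kN_k(a,b)\le1+2(2^m+2\Xi/\epsilon).
\]

\emph{Step 2: Integrability.} We claim that, for $I\in\mathcal D_k$ and $\epsilon_k\le x\le1$,
\begin{equation}\label{tail}
\Prob(\Delta_IX<-x)\le C\,\E\int_I\int_{y<0}\Big(1\wedge\frac{y^2}{x^2}\Big)\nu_t(dy)\,dt+C4^{-k}.
\end{equation}
We may assume that $k$ is so large that $K2^{-k}\le x/3$. The first term bounds the probability of a jump below $-x$ in $I$. In the absence of such a jump,
\[
\Delta_IX\ge-x/3+\Delta_IM^-+\Delta_IM^+.
\]
Here $M^-$ is the compensated sum of the jumps in $[-x,0)$, and $M^+$ is the continuous martingale part plus the compensated sum of the jumps in $(0,1]$. Chebyshev's inequality bounds $\Prob(\Delta_IM^-<-x/3)$ by the first term again. As $e^{-z}-1+z\le z^2/2$ for $z\ge0$, we have $\E e^{-\theta\Delta_IM^+}\le\exp(K\theta^22^{-k}/2)$ for $\theta>0$. Therefore $\Prob(\Delta_IM^+<-x/3)\le\exp(-2^{k/2}/(18K))$, which proves \eqref{tail}.

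The bound \eqref{tail} also holds for $Z$. Both $\int_0^1(1\wedge y^2/x^2)\,dx$ and $\sum_k\epsilon_k(1\wedge y^2/\epsilon_k^2)$ are at most $C(1\wedge|y|)$. Fatou's lemma gives $\E\Xi<\infty$, for $Z$ and for $X$. Lemma \ref{lem-dom} applies.
\end{proof}

The next proof uses the three-point estimate behind Chentsov's criterion \cite{Ch}.

\begin{proposition}\label{prop-three}
If $X\in\mathcal S$ and $Z\twin{3}X$, then $\mathcal N_Z=\mathcal N_X$.
\end{proposition}

\begin{proof}
For $x\le1$, the conditional probability of $|\Delta_IX|>x$, given the past at the start of $I$, is at most $C|I|/x^2$. Put $\epsilon_k=2^{-k/8}$, and call $I\in\mathcal D_k$ bad if both $|\Delta_{I'}Z|$ and $|\Delta_{I''}Z|$ exceed $\epsilon_k$. This event involves three times. So the total number $N_{\rm bad}$ of bad intervals has mean at most $C\sum_k2^{-k}\epsilon_k^{-4}<\infty$.

Let $\epsilon=1\wedge(b-a)$ and $x_k=\epsilon/2+\sum_{l\ge k}\epsilon_l$. If $|\Delta_IZ|>x_k$ and $I$ is not bad, the increment over one half of $I$ exceeds $x_{k+1}$ in modulus. Hence, once $x_k\le\epsilon$,
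\[
N_k(a,b)\le N_{\rm bad}+\liminf_l\#\{I\in\mathcal D_l:|\Delta_IZ|>\epsilon/2\}.
\]
The right side is integrable by Fatou's lemma, and Lemma \ref{lem-dom} applies.
\end{proof}

\section{Construction of a Test for Jumps}\label{sec-test}

Let $r=3$ and assume (A4). Put $a(s,t)=\sin^2(u(Z(t)-Z(s))/2)$. For $\mathbf t=(t_1,t_2,t_3)$ with $t_1\le t_2\le t_3$, define
\[
m_1(\mathbf t)=\E\,a(t_1,t_2),\qquad m_2(\mathbf t)=\E\,a(t_1,t_2)a(t_2,t_3),\qquad m_3(\mathbf t)=\E\,a(t_1,t_2)^2.
\]
Fix a constant $K_0$. The alternatives will satisfy
\begin{equation}\label{incr}
m_1(\mathbf t)\le K_0(t_2-t_1),\qquad m_2(\mathbf t)\le K_0(t_3-t_1)^2\qquad\text{for all }\mathbf t.
\end{equation}
Under (A1), every square-integrable solution of \eqref{SDE} satisfies \eqref{incr} for large $K_0$. Indeed, $X(t)-X(s)$ is $O(t-s)X(s)$ plus a term that is independent of the past and has second moment $O(t-s)$.

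Each $m_l$ is a fixed linear combination of the functions
\[
\phi_k(\mathbf t)=\E\exp\Big(\mathrm iu\sum_jk_jZ(t_j)\Big),\qquad k\in\{-2,\dots,2\}^3,\quad k_1+k_2+k_3=0.
\]
The errors multiply $\phi_k$ by a non-zero constant. Since $\phi_k(\mathbf 0)=1$, this constant can be divided out, as in deconvolution with repeated measurements \cite{DHM}. Let $\widehat\psi_k(\mathbf t)$ be the average of $\exp(\mathrm iu\sum_jk_jY_{ij})$ over the paths with $\max_j|T_{ij}-t_j|\le n^{-1/8}$. Define $\widehat m_l$ by substituting $\widehat\psi_k(\mathbf t)/\widehat\psi_k(\mathbf 0)$ for $\phi_k(\mathbf t)$ and taking the real part. Undefined quantities are set to zero.

Let $\ell=\lfloor(\log_2n)/50\rfloor$. The test declares jumps if both of the following hold:
\begin{itemize}
\item[(a)] $\widehat m_1,\widehat m_2$ satisfy \eqref{incr}, up to an added $n^{-1/20}$, at all $\mathbf t$ with coordinates in $2^{-\ell}\mathbb Z$;
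\item[(b)] $\sum_{[s,t]\in\mathcal D_\ell}\widehat m_3(s,t,t)>n^{-1/100}$.
\end{itemize}

\section{Main Results - Identifiability and Detection of the Jumps}

We begin with the main result of the paper.

\begin{theorem}\label{thm-twin}
Assume {\bf(A1)} and {\bf(A2)}. There is a process $Z$ with continuous paths such that $(Z(s),Z(t))$ and $(X(s),X(t))$ have the same law for all $s,t\in[0,1]$.
\end{theorem}

The proof is given in Section \ref{sec-proof}.

\begin{theorem}\label{thm-number}
Assume {\bf(A1)}. Then $r^*(X)\in\{2,3\}$. Moreover:
\begin{itemize}
\item[$(i)$] Under {\bf(A3)}, $r^*(X)=2$. Under {\bf(A2)}, $r^*(X)=3$.
\item[$(ii)$] Let $\nu(\pm y)=c_\pm y^{-1-\alpha_\pm}e^{-\lambda_\pm y}$ for $y>0$, where $c_\pm>0$, $\lambda_\pm\ge0$ and $0<\alpha_\pm<2$. Then $X$ has a continuous twin if and only if $\min(\alpha_+,\alpha_-)\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\mu=0$, so that $X\in\mathcal S$. The distribution function $F_t$ of $X(t)$ is weakly continuous in $t$, and it is strictly increasing for $t>0$. Thus $t\mapsto F_t^{-1}(\upsilon)$, with $\upsilon$ uniform on $(0,1)$, is almost surely continuous and has the one-time marginals of $X$. Since $\mathcal N_X\ne0$, we get $r^*\ge2$. Proposition \ref{prop-three} gives $r^*\le3$.

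Part $(i)$ follows from Proposition \ref{prop-two}, applied to $X$ or $-X$, and from Theorem \ref{thm-twin}. In $(ii)$, condition (A2) holds if $\min(\alpha_+,\alpha_-)\ge1$, and (A3) holds otherwise.
\end{proof}

\begin{theorem}\label{thm-test}
Consider the data \eqref{data}.
\begin{itemize}
\item[$(i)$] Let $r=2$, and let $X$ satisfy {\bf(A1)} and {\bf(A2)}. For every $n$, design and error law, any test has the same rejection probability under $X$ as under its continuous twin.
\item[$(ii)$] Let $r=3$ and assume {\bf(A4)}. If $Z$ has continuous paths, then almost surely the test of Section \ref{sec-test} declares jumps for only finitely many $n$. If $Z$ satisfies \eqref{incr} and has, with positive probability, a jump of size outside $(2\pi/u)\mathbb Z$, then almost surely the test declares jumps for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Part $(i)$ follows from Theorem \ref{thm-twin}, since the two data sets have the same law.

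For $(ii)$, almost surely each window eventually contains at least $cn^{5/8}$ paths. By Hoeffding's inequality and the Borel--Cantelli lemma, the $\widehat\psi_k$ differ from their conditional means given the design by $o(n^{-1/4})$, uniformly on the grid. Under \eqref{incr}, each $\phi_k$ is H\"older continuous of order $1/2$, so that $\widehat m_l-m_l=O(n^{-1/16})$ on the grid. Then (a) eventually holds, and the sum in (b) equals $v_\ell+o(n^{-1/50})$, where
\[
v_\ell=\E\sum_{I\in\mathcal D_\ell}d_I^4,\qquad d_I=|\sin(u\Delta_IZ/2)|.
\]
If $Z$ has jumps as stated, Fatou's lemma gives $\liminf v_\ell>0$. This proves the second assertion.

Now let $Z$ be continuous. If \eqref{incr} fails, it fails at a dyadic point. The estimators are consistent at that point, so (a) eventually fails.

Suppose instead that \eqref{incr} holds. Starting from $I_\ell=I\in\mathcal D_\ell$, let $I_{k+1}$ be the half of $I_k$ with the larger value of $d$. By subadditivity and continuity, $d_I\le\sum_{k\ge\ell}d_{I_k'}\wedge d_{I_k''}$. H\"older's inequality gives $d_I^4\le C\sum_{k\ge\ell}2^{(k-\ell)/2}d_{I_k'}^2d_{I_k''}^2$. Summing over $I$ and using \eqref{incr},
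\[
v_\ell\le CK_0\sum_{k\ge\ell}2^{(k-\ell)/2}2^{-k}=O(n^{-1/50}).
\]
So (b) eventually fails.
\end{proof}

\begin{remark}[Discussion of the results]
Under (A1) and (A2), the two-time marginals are compatible with any fraction $\vartheta\in[0,1)$ of the true jump rate. To see this, split off an independent part with L\'evy measure $\vartheta\nu$ and apply Theorem \ref{thm-twin} to the rest. The finite-activity noise of \cite{JDP} satisfies (A3), so it lies on the identifiable side.

The twin is not Markov, and we do not claim that it is a semimartingale. Its construction uses the Brownian part and the unbounded support of $\nu$. We leave open the pure-jump case and the L\'evy measures that satisfy neither (A2) nor (A3). The consistency in Theorem \ref{thm-test}$(ii)$ holds for each fixed process; we claim no uniformity.
\end{remark}

\section{Proof of Theorem \ref{thm-twin}}\label{sec-proof}

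For finite signed measures on paths, write $\ms P\equiv\ms Q$ if all their two-time marginals agree. Convolution $\ms P*\ms Q$ corresponds to adding independent paths. The relation $\equiv$ is preserved by sums, mixtures and convolutions. It is also preserved by maps of the form $f\mapsto F(\cdot,f(\theta(\cdot)))$, with $F$ and $\theta$ deterministic.

We write $[f]$ for the point mass at a path $f$, and $\ms B$ for Wiener measure. Single jumps and ramps are denoted by
\[
S_{\tau,y}=y\one_{[\tau,1]},\qquad g_{\tau,\delta}(t)=1\wedge\frac{(t-\tau)^+}{\delta},\qquad g_{\tau,0}=\one_{[\tau,1]}.
\]

\subsection{Hiding a jump among waves}

We use two kinds of waves on $\R$. The first is the $4$-periodic function $b$ that is linear between integers, with $b(0)=b(3)=0$ and $b(1)=b(2)=1$.

The second is a sequence of random bumps. Let $\lambda$ be the trapezoid that vanishes outside $[0,2]$ and equals $1$ on $[\frac12,\frac32]$. Let $\chi\ge0$ be smooth, non-zero and supported in $[\frac12,\frac32]$. List the real trigonometric basis of $(\R/8\mathbb Z)^2$ as $(v_m)_{m\ge1}$, in order of increasing frequency. Put $\phi_m(p,x)=c_0m^{-1}\chi(p)v_m(p,x)$, where $c_0>0$ is so small that all $\phi_m$ and their first derivatives are bounded by $1/6$. A bump is the function
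\[
p\longmapsto\lambda(p)\,\mathrm{Leb}\big\{x\in[0,1]:\tfrac23-\tfrac x3+\varepsilon\phi_m(p,x)>\upsilon\big\}.
\]
Here $m,\varepsilon,\upsilon$ are independent, $m$ has probabilities $\pi_m\propto m^{-2}$, $\varepsilon$ is a fair sign, and $\upsilon$ is uniform on $(0,1)$.

The expression compared with $\upsilon$ has $x$-derivative at most $-1/6$, so a bump is $3$-Lipschitz. Given $(m,\varepsilon)$, for $p\in[\frac12,\frac32]$ and $x\in[0,1)$, the bump exceeds $x$ with probability
\begin{equation}\label{bump}
\tfrac23-\tfrac x3+\varepsilon\phi_m(p,x).
\end{equation}
For other $p$, its value does not depend on $(m,\varepsilon)$. The second wave has independent bumps on the intervals $[2i,2i+2]$, $i\in\mathbb Z$.

Choose one of the two waves by a fair coin, and shift it by an independent amount that is uniform on $[0,4)$. The result $w$ is stationary and $3$-Lipschitz, with values in $[0,1]$. Let $\ms T_\delta$ and $\ms R_\delta$ be the laws of $(w(t/\delta))_{t\in[0,1]}$ given the first and the second choice. Define the probability measure
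\[
\ms W=\frac12\int_0^1(\ms T_\delta+\ms R_\delta)\,d\delta.
\]

\begin{lemma}\label{lem-hide}
Let $\rho\ge0$ be l.s.c.\ and integrable on $(0,1)$, and let $a>0$ and $0<\epsilon<1$. Then
\[
\int\rho(\tau)[g_{\tau,0}]\,d\tau+a\ms W\equiv\iint\rho(\tau)[g_{\tau,\delta}]\,k_\tau(d\delta)\,d\tau+\ms W'.
\]
Here $\ms W'$ is a positive measure of mass $a$ on continuous paths, and the $k_\tau$ are probability measures on $(0,1]$ with $k_\tau((\epsilon,1])\le\epsilon$.
\end{lemma}

\begin{proof}
The function $\rho$ is a countable sum of smooth, compactly supported functions with values in $[0,1]$. We share the mass $a$ among the terms, and so may assume that $\rho$ is such a function. The usual decomposition, by inf-convolution and mollification, is measurable in any parameter on which $\rho$ depends. So are the choices below.

All paths in this proof take values in $[0,1]$. For such paths, the two-time marginals of $\ms P$ are determined by the one-time marginals and by
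\[
H[\ms P](s,x,t,z)=\ms P(f(s)>x,\ f(t)>z),\qquad s<t,\quad x,z\in[0,1).
\]

\emph{Step 1: Telescoping.} Put $\ms J_\delta=\int\rho(\tau)[g_{\tau,\delta}]\,d\tau$. Its two-time marginals differ from those of $\ms J_0$ by $O(\delta)$ in total variation. Hence, for $A>1$, at the level of two-time marginals,
\begin{equation}\label{telescope}
\ms J_0\equiv\frac1{\log A}\int_{1/A}^1\ms J_\delta\,\frac{d\delta}\delta+\frac1{\log A}\int_0^1(\ms J_{\delta/A}-\ms J_\delta)\,\frac{d\delta}\delta.
\end{equation}
For large $A$, the first term is a mixture of ramps of the required form. It remains to absorb the second term in $a\ms W$.

\emph{Step 2: Steepening the periodic wave.} Under $\ms T_\delta$, the upward ramps start at the points of a stationary grid of intensity $1/(4\delta)$. Independently for each grid point $\tau$, with probability $\rho(\tau)$, replace the path on $[\tau,\tau+\delta]$ by $g_{\tau,\delta/A}$. Call the new law $\ms T'_\delta$. Put
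\[
p=\frac{s-\tau}\delta,\quad q=\frac{t-\tau}\delta,\quad\iota(p,x)=\one\{x/A<p\le x\},\quad\varkappa(p,x)=\one\{p>x\}-\one\{b(p)>x\}.
\]
Steepening the ramp at $\tau$ adds $\iota(p,x)$ to $\one\{f(s)>x\}$, both for the wave and for a single ramp. So $4\delta(\ms T'_\delta-\ms T_\delta)$ and $\ms J_{\delta/A}-\ms J_\delta$ have the same one-time marginals. Multiplying out the indicators gives
\begin{align*}
E_\delta&:=H[\ms J_{\delta/A}-\ms J_\delta]-4\delta H[\ms T'_\delta-\ms T_\delta]\\
&=\int\rho(\tau)\Big\{\iota(p,x)\varkappa(q,z)+\varkappa(p,x)\iota(q,z)-\sum_{j\ge1}\rho(\tau+4j\delta)\,\iota(p,x)\,\iota(q-4j,z)\Big\}d\tau.
\end{align*}
Since $\varkappa(\cdot,x)=0$ on $[-1,2]$, the integrand vanishes unless $q-p\ge1$. In particular, $E_\delta=0$ for $\delta>1$.

\emph{Step 3: The error is smooth.} For fixed $s<t$, change variables from $(\tau,\delta)$ to $(p,q)$:
\begin{equation}\label{jacobian}
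\delta=\frac{t-s}{q-p},\qquad\frac{d\tau\,d\delta}\delta=(t-s)\frac{dp\,dq}{(q-p)^2}.
\end{equation}
We obtain $\int_0^1E_\delta\,d\delta/\delta=(t-s)G_A(s,x,t,z)$, where
\begin{align*}
G_A=\sum_{j\ge1}\Big\{&\int_{x/A}^x\!\int_{4j-1-z}^{4j+z}\frac{\rho(s-\delta p)}{(q-p)^2}\,dq\,dp-\int_{-4j+x}^{-4j+3-x}\!\int_{z/A}^z\frac{\rho(t-\delta q)}{(q-p)^2}\,dq\,dp\\
&-\int_{x/A}^x\!\int_{4j+z/A}^{4j+z}\frac{\rho(s-\delta p)\,\rho(t-\delta(q-4j))}{(q-p)^2}\,dq\,dp\Big\}.
\end{align*}
With oriented integrals, this formula defines $G_A$ for all real $s,t$ and for $x,z\in(-\frac14,\frac54)$. In the $j$th term we have $q-p\ge j/2$, and the factor multiplying $\delta$ inside each $\rho$ is bounded. The limits of integration are affine in $x,z$, with slopes at most one in modulus. So every derivative of the $j$th term is $O(j^{-2})$ for bounded $s,t$. Thus $G_A$ is smooth, and its derivatives have bounds that do not depend on $A$.

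\emph{Step 4: Correlating the bumps.} Under $\ms R_\delta$, group the bumps in pairs. The pairs occupy cells $[\tau,\tau+4\delta]$ whose starting points have intensity $1/(4\delta)$. In each cell, given the indices $m,m'$, let the two signs remain fair but have correlation $\gamma_{mm'}\in[-1,1]$. Call the new law $\ms R'_\delta$.

Each bump keeps its law, and the cells stay independent. So the law of $(f(s),f(t))$ changes only when $s$ and $t$ lie in the two halves of one cell. By \eqref{bump}, the change in $H$ is then
\begin{equation}\label{change}
\sum_{m,m'}\pi_m\pi_{m'}\gamma_{mm'}\,\phi_m(p,x)\,\phi_{m'}(q-2,z).
\end{equation}
Consider $G_A(\tau+\delta p,x,\tau+\delta q,z)$ as a function of $(p,x,q-2,z)$. Multiply it by a fixed smooth cutoff that equals one on $([0,2]\times[0,1])^2$, and expand it in the basis $v_m\otimes v_{m'}$. By Step 3, the coefficients are $O((mm')^{-3})$, uniformly in $A$, in $\delta\le1$ and in the cells that meet $[0,1]$. Hence there is $\theta_0>0$, independent of $A$, such that for $0<\theta\le\theta_0$ we can make \eqref{change} equal to
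\[
\theta\,\chi(p)\chi(q-2)\,G_A(s,x,t,z).
\]
This also vanishes unless $q-p\ge1$. By \eqref{jacobian},
\[
H\Big[\int_0^1(\ms R'_\delta-\ms R_\delta)\,d\delta\Big]=\theta c_\chi(t-s)G_A,\qquad c_\chi=\frac14\iint\frac{\chi(p)\chi(q-2)}{(q-p)^2}\,dp\,dq>0.
\]
Take $\theta=2/(ac_\chi\log A)$, with $A$ so large that $\theta\le\theta_0$ and $4/\log A\le a/2$. Then
\[
\ms W'=\int_0^1\Big\{\Big(\frac a2-\frac4{\log A}\Big)\ms T_\delta+\frac4{\log A}\ms T'_\delta+\frac a2\ms R'_\delta\Big\}d\delta
\]
is positive, and $\ms W'-a\ms W$ has the two-time marginals of the last term in \eqref{telescope}.
\end{proof}

\subsection{Processes with free jumps}

A \emph{box} is an open rectangle $I\times J$ with rational endpoints, such that $\bar I\subset(0,1)$ and $\sup_J|y|\le2\inf_J|y|$. Its \emph{size} is $\inf_J|y|$.

\begin{definition}
A process $Z$ is free given a $\sigma$-field $\mathcal G$ if the times and sizes of its jumps can be listed as $(\tau_i,y_i)$, with a $\mathcal G$-measurable number of terms, so that the following holds. Given $\mathcal G$, each pair $(\tau_i,y_i)$ is uniform on a box, and is independent of $\big(Z-S_{\tau_i,y_i},(\tau_k,y_k)_{k\ne i}\big)$. A positive measure is free if it is a multiple of the law of such a process.
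\end{definition}

Positive measures on continuous paths are free. Mixtures and convolutions of free measures are free.

An l.s.c.\ density is almost everywhere the increasing limit of its lower dyadic step approximations. So it is a countable mixture of uniform densities on boxes. By adding the mixing label to $\mathcal G$, we may therefore allow each pair to have any l.s.c.\ density. In the same way, finitely many pairs may have a joint l.s.c.\ density.

A process with independent increments, no fixed jump times and an l.s.c.\ L\'evy density in $(t,y)$ is also free. Indeed, decompose its Poisson measure according to the boxes and condition on all the counts.

The next lemma extracts a jump-free component from a law under which a jump is certain. It uses a product perturbation, in the spirit of \cite{Fe,FWY}. Fix the sub-probability measure $\ms B^*(df)=(1-\|f\|)^+\,\ms B(df)$.

\begin{lemma}\label{lem-delete}
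Let $\ms S$ be the law of $S_{\tau,y}$, with $(\tau,y)$ uniform on a box $I\times J$, and let $\epsilon>0$. There are $a>0$, a law $\Gamma$ on continuous piecewise linear paths starting at $0$, and a free measure $\ms F$, such that
\[
\epsilon\,\ms S*\ms B\equiv a\,\Gamma*\ms B^*+\ms F.
\]
\end{lemma}

\begin{proof}
Cut $I$ into six equal parts of length $h$. Let $\lambda_1$ be the trapezoid that rises on the first part, equals $1$ on the second part $[t_0,t_0+h]$, and falls on the third. With $y$ uniform on $J$ and $\upsilon$ uniform on $(0,1)$, independently, let $\ms A_1$ and $\ms A_1'$ be the laws of
\[
y\upsilon\lambda_1\qquad\text{and}\qquad y\upsilon\lambda_1+y(g_{t_0+h\upsilon,0}-g_{t_0,h}).
\]
These paths agree outside $[t_0,t_0+h]$. Inside, the second is $y$ times the fractional part of $\upsilon-(t-t_0)/h$. So the two laws have the same one-time marginals.

Define $\ms A_2,\ms A_2'$ likewise on the last three parts. Of any two times, at most one lies in the first half of $I$, or at most one lies in the second half. Therefore $(\ms A_1-\ms A_1')*(\ms A_2-\ms A_2')\equiv0$, that is,
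\begin{equation}\label{swap}
\ms M:=\ms A_1'*\ms A_2+\ms A_1*\ms A_2'\equiv\ms A_1*\ms A_2+\ms A_1'*\ms A_2'.
\end{equation}

A path under $\ms M$ is $S_{\tau,y}+k$. Here $k$ lies in a bounded subset of a finite-dimensional space of piecewise linear functions starting at $0$. By the Cameron--Martin formula, $[k]*\ms B^*$ has the density
\[
(1-\|f-k\|)^+\exp\Big(\int\dot k\,df-\frac12\int\dot k^2\Big)
\]
with respect to $\ms B$. The first integral is a finite linear combination of values of $f$. So this density is bounded, and it is continuous in $k$.

It follows that $\ms M*\ms B^*$ has a bounded density with respect to $\ms S*\ms B$. For a fixed continuous part $f$, this density is continuous in $(\tau,y)$ over each of the six parts. Hence $\epsilon\,\ms S*\ms B-a\,\ms M*\ms B^*$ is positive and free for small $a$. The same formula shows that $\ms A_1'*\ms A_2'*\ms B^*$ is free. Now use \eqref{swap}, with $\Gamma=\ms A_1*\ms A_2$.
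\end{proof}

\subsection{An auxiliary L\'evy process}

Let $(\delta_i)$ be a Poisson process of unit rate on $(0,\infty)$. Let $w_i$ be independent copies of $w$, and put $f_i(t)=w_i(t/\delta_i)$. Given these waves, let $V$ be the centered Gaussian process with covariance
\begin{equation}\label{cov}
\prod_i\cos\big(f_i(t)-f_i(s)\big).
\end{equation}
Each factor is a covariance, so the product is one. The conditional variance of $V(t)-V(s)$ is at most $9\Lambda^2(t-s)^2$, where $\Lambda^2=\sum_i\delta_i^{-2}$ is a $\frac12$-stable variable. Hence $V$ has absolutely continuous paths with $\dot V\in L^2$, and $\E\|V\|^{1/2}\le\E(1+3\Lambda)^{1/2}<\infty$. Denote its law by $\ms V$.

The next lemma compares a subordinate Ornstein--Uhlenbeck process with a subordinate Brownian motion. Changes of measure between these two classes are studied in \cite[Section 2.3]{LL}. We need a bounded density and a free remainder.

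\begin{lemma}\label{lem-aux}
There is a symmetric pure-jump L\'evy process $L$, started from an independent $N(0,2)$ variable, with the following properties.
\begin{itemize}
\item[$(i)$] Its L\'evy density $\nu_0$ is continuous off $0$, and $\nu_0(y)\le Cy^{-2}e^{-y^2/8}$.
\item[$(ii)$] Its law satisfies $\ms L\equiv\kappa\ms V+\ms L'$, where $\kappa>0$ and $\ms L'\le\ms L$ is free.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: The marginals of $V$.} Define a measure on $(0,\infty)$ by
\[
\Pi(\cdot)=\int_0^\infty\Prob\big(-\log\cos(w(v)-w(0))\in\cdot\,\big)\,\frac{dv}{v^2}.
\]
We have $|w(v)-w(0)|\le1\wedge3v$, and $-\log\cos z\le z^2$ for $|z|\le1$. So $\Pi$ is carried by $(0,1]$, and $\Pi((u,1])\le3u^{-1/2}$.

Let $\Sigma$ be the driftless subordinator with L\'evy measure $\Pi$. The negative logarithm of \eqref{cov} is a Poisson sum. By stationarity and the substitution $v=(t-s)/\delta$, its L\'evy measure is $(t-s)\Pi$. It therefore has the law of $\Sigma(t)-\Sigma(s)$. As in Section \ref{sec-example}, we get $V\twin{2}O(\Sigma(\cdot))$.

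\emph{Step 2: Change of measure.} Let $\tilde\Sigma$ be the driftless subordinator with L\'evy measure $e^{u/2}\Pi(du)$. Let $\beta$ be an independent Brownian motion with variance rate $2$ and $\beta(0)\sim N(0,2)$. Put $L=\beta(\tilde\Sigma(\cdot))$. Splitting the range of $u$ at the points $4^{-k}$, we find
\[
\nu_0(y)=\int\frac{e^{-y^2/(4u)}}{\sqrt{4\pi u}}\,e^{u/2}\,\Pi(du)\le C\sum_{k\ge0}4^ke^{-4^ky^2/4}\le Cy^{-2}e^{-y^2/8}.
\]
This proves $(i)$.

Write $T=\tilde\Sigma(1)$ and $\Psi=\int(e^{u/2}-1)\Pi(du)$. By the Esscher formula, the law of $\Sigma$ on $[0,1]$ has density $e^{\Psi-T/2}$ with respect to that of $\tilde\Sigma$. By Girsanov's theorem and It\^o's formula, the law of $O$ on $[0,T]$ has density $\sqrt2\,e^{T/2-\Phi}$ with respect to that of $\beta$, where
\[
\Phi=\frac14\beta(T)^2+\frac14\int_0^T\beta(u)^2\,du.
\]
Let $\mathcal E$ be an independent standard exponential variable. The event $\{\Phi\le\mathcal E\}$ has probability $\kappa=e^{-\Psi}/\sqrt2$, and given this event $L$ has the law of $O(\Sigma(\cdot))$. So $\ms L\equiv\kappa\ms V+\ms L'$, where $\ms L'$ is the law of $L$ restricted to $F=\{\Phi>\mathcal E\}$.

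\emph{Step 3: The remainder is free.} List the jumps $(\tau_i,u_i)_{i\ge1}$ of $\tilde\Sigma$ by decreasing size, breaking ties at random. Over the $i$th jump, $\beta$ has an increment $y_i$ and a bridge $\beta_i$. Then $L(t)=\beta(0)+\sum_iS_{\tau_i,y_i}(t)$ almost surely for each $t$, and
\begin{equation}\label{Phi}
4\Phi=L(1)^2+\sum_i\int_0^{u_i}\big(L(\tau_i-)+y_iv/u_i+\beta_i(v)\big)^2dv.
\end{equation}
Given $\mathcal G_0=\sigma(\beta(0),\mathcal E,(u_i,\beta_i)_i)$, all the $\tau_i$ and $y_i$ are independent, with $\tau_i$ uniform and $y_i\sim N(0,2u_i)$.

Say that $i$ has rank $k$ if $2^{-k}\le|y_i|<2^{1-k}$. Only finitely many indices have rank below any given number. Let $n(k)$ be the first dyadic generation that separates the jump times of rank $k$. For $m\ge1$, let $\mathcal G_m$ be generated by $\mathcal G_0$ and, for every $i$, by:
\begin{itemize}
\item its rank $k_i$;
\item the dyadic interval of length $2^{-m-i}$ containing $y_i$;
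\item the dyadic interval $I_i^m$ of length $2^{-m-n(k_i)}$ containing $\tau_i$, taken open.
\end{itemize}
Each $n(k)$ is a stopping time for the binary digits of the times of rank $k$. So, given $\mathcal G_m$, the pairs remain independent, $\tau_i$ is uniform on $I_i^m$, and $y_i$ is a truncated normal variable. Thus the law of $L$ restricted to any event in $\mathcal G_m$ is free. It suffices to show that, almost surely on $F$, we have $\Prob(F\mid\mathcal G_m)=1$ for some $m$. We can then split $F$ according to the first such $m$.

Fix a realization in $F$, and resample all the pairs given $\mathcal G_m$. At time $t$, the $j$th term of $L$ changes by at most $2^{-m-j}+2^{1-k_j}\one\{t\in I_j^m\}$. At most one interval of each rank contains $t$. For fixed $i\ne j$, the intervals $I_i^m$ and $I_j^m$ are disjoint for large $m$. Hence the total change of the terms $j\ne i$ tends to zero as $m\to\infty$, uniformly on $I_i^m$ and over the resamplings.

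Since $L-S_{\tau_i,y_i}$ is continuous at $\tau_i$, the change in $L(\tau_i-)$ also tends to zero. So do the changes in $y_i$ and $L(1)$. Finally, finitely many of the non-negative terms in \eqref{Phi} already sum to more than $4\mathcal E$. For large $m$, this inequality survives almost every resampling.
\end{proof}

\subsection{Removing one jump}\label{sec-one}

Put $\ms C=\ms L*\ms B*\ms B$.

\begin{proposition}\label{prop-one}
There are constants $p_1>0$ and $K_1$ with the following property. Let $(\tau,y)$ be uniform on a box, let $\ms S$ be the law of $S_{\tau,y}$, and let $0<\epsilon\le1/2$. Using additional randomness, one can construct a process $\widehat S$, free given a $\sigma$-field $\mathcal H$, and disjoint events $\Omega_0,\Omega_1\in\mathcal H$, such that:
\begin{itemize}
\item[$(i)$] the law of $\widehat S$ has the two-time marginals of $\ms S*\ms C$;
\item[$(ii)$] on $\Omega_0$, $\widehat S=S_{\tau,y}+D$, and $(\tau,y)$ is a listed jump of $\widehat S$ with the same box;
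\item[$(iii)$] on $\Omega_1$, $\widehat S=y\bar g+D$ is continuous, where $0\le\bar g\le1$, $\bar g=0$ before $\tau$ and $\bar g=1$ after $\tau+\epsilon$;
\item[$(iv)$] $\Prob(\Omega_1)\ge p_1$, $\ \Prob(\Omega_0\cup\Omega_1)\ge1-2\epsilon$, and $\E[\|D\|^{1/2};\Omega_0\cup\Omega_1]\le K_1$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: Decomposition.} Let $\ms V_k$ be the law of $V$ given that exactly $k$ of the $\delta_i$ are at most $1$. For $k=0$ and $k=1$, this event has probability $e^{-1}$. Lemmas \ref{lem-delete} and \ref{lem-aux} give
\begin{equation}\label{decomp}
\ms S*\ms C\equiv(1-\epsilon)\,\ms S*\ms D+\kappa e^{-1}\big\{(1-\epsilon)\,\ms S*\ms V_0*\ms B+a\,\Gamma*\ms V_1*\ms B\big\}*\ms B^*+\ms F'.
\end{equation}
Here
\[
\ms D=(\kappa\ms V+\ms L')*\ms B*\ms B-\kappa e^{-1}\ms V_0*\ms B*\ms B^*,
\]
and $\ms F'$ collects what remains of $\epsilon\,\ms S*\ms C$. Each of them is a free measure plus a positive measure on continuous paths, so both are free. The measure $\ms D$ depends neither on the box nor on $\epsilon$. Its mass is $1-p_0$ with $p_0>0$, and it integrates $\|f\|^{1/2}$.

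\emph{Step 2: A common representation of the terms in braces.} Given the waves with $\delta_i>1$, let $V$ and $\tilde V$ be independent centered Gaussian processes whose covariance is the product \eqref{cov} over those waves only. Let $\gamma\sim\Gamma$ and $B\sim\ms B$ be independent of them and of each other. Write $\omega=(V,\tilde V,\gamma,B)$ and
\[
\Upsilon_\omega(f)=V\cos f+\tilde V\sin f+\gamma+B.
\]
Now $V$ has law $\ms V_0$. If $f\sim\ms W$ is independent of $\omega$, a comparison of covariances shows that $\Upsilon_\omega(f)$ has law $\Gamma*\ms V_1*\ms B$.

For the other term, put $Q=(\cos1-1)V+(\sin1)\tilde V$. Given a time $\tau$, define
\[
y=Q(\tau),\qquad\zeta_\tau=\gamma+(Q-y)\one_{[\tau,1]},\qquad\tilde B=B+\zeta_\tau.
\]
For $g=g_{\tau,\delta}$ and $\bar g=\sin g/\sin1$, direct substitution gives
\begin{equation}\label{ramp}
\Upsilon_\omega(g)=y\bar g+V\big(\cos g+(1-\cos1)\bar g\big)+\tilde B+(Q-y)(\bar g-\one_{[\tau,1]}).
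\end{equation}
In particular, $\Upsilon_\omega(g_{\tau,0})=S_{\tau,y}+V+\tilde B$.

The path $\zeta_\tau$ lies in the Cameron--Martin space. Let $q$ be the uniform density on the box and $\varphi$ the standard normal density. Define
\[
\rho_\omega(\tau)=\frac{q(\tau,Q(\tau))\sin1}{\varphi(\tilde V(\tau))}\exp\Big(-\int_0^1\dot\zeta_\tau\,dB-\frac12\int_0^1\dot\zeta_\tau^2\Big).
\]
The exponential has a version continuous in $\tau$, and the box is open. So $\rho_\omega$ is l.s.c.

Consider the measure $\Prob(d\omega)\rho_\omega(\tau)\,d\tau$. Integrate first over $B$, using the Cameron--Martin formula. Then integrate over $\tilde V(\tau)$, which is standard normal and independent of $V$. This shows that the measure is a probability, under which $(\tau,y)$, $V$ and $\tilde B$ are independent with laws $q$, $\ms V_0$ and $\ms B$. Hence $\rho_\omega$ is almost surely integrable, and $\Upsilon_\omega(g_{\tau,0})$ has law $\ms S*\ms V_0*\ms B$.

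The braces in \eqref{decomp} are therefore the average over $\omega$ of the image under $\Upsilon_\omega$ of
\[
(1-\epsilon)\int\rho_\omega(\tau)[g_{\tau,0}]\,d\tau+a\ms W.
\]

\emph{Step 3: Replacement.} Apply Lemma \ref{lem-hide} to this measure. Use a tolerance $\epsilon_\omega\le\epsilon$ so small that $Q$ varies by at most $1$ on intervals of length $\epsilon_\omega$. Take images under $\Upsilon_\omega$, average, and substitute in \eqref{decomp}. The right side becomes a mixture of three cases.
\begin{itemize}
\item With probability $(1-\epsilon)(1-p_0)$, the path is $S_{\tau,y}+D$, with $D$ independent and drawn from the normalization of $\ms D$. This is $\Omega_0$.
\item With probability $(1-\epsilon)p_0$, it is $\Upsilon_\omega(g_{\tau,\delta})$, with $\delta>0$, plus a path from the normalization of $\ms B^*$. Let $\Omega_1$ be the part of this case where $\delta\le\epsilon_\omega$.
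\item With probability $\epsilon$, it is drawn from some free law.
\end{itemize}
In the first two cases, $(\tau,y)$ is uniform on the box. So we may choose the case independently of the given pair, and sample the remaining variables conditionally on that pair.

We have $\Prob(\Omega_1)\ge(1-\epsilon)^2p_0\ge p_0/4$ and $\Prob(\Omega_0\cup\Omega_1)\ge1-2\epsilon$. On $\Omega_1$, formula \eqref{ramp} gives $\|D\|\le2\|V\|+\|\tilde B\|+2$. The laws of $V$ and $\tilde B$ depend neither on the box nor on $\epsilon$, so $(iv)$ follows.
\end{proof}

\subsection{Removing all jumps}\label{sec-all}

By Section \ref{sec-drift}, we take $\mu=0$. Then $X$ has independent increments. For some $c_1>0$, its diffusion rate is at least $c_1$, and its continuous L\'evy density $\nu(y/\xi(t))/\xi(t)$ is at least $c_1y^{-2}e^{-y^2/c_1}$.

\emph{Step 1: Splitting off the auxiliary processes.} Let $R_j=c_24^{-j}$, with $c_2>0$ rational, and put
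\[
(\Theta_jf)(t)=R_j\,(1\wedge2^jt)\,f\big((t-2^{-j})^+\big),\qquad j\ge1.
\]
This map preserves $\equiv$. It also preserves freeness, once the boxes are cut at time $1-2^{-j}$.

Let $C_j$ be independent with law $\ms C$. Add to the Gaussian part of $\Theta_jC_j$ a suitable independent Brownian bridge on $[0,2^{-j}]$. The sum has independent increments and diffusion rate at most $2^{j+1}R_j^2$. The jumps of $\Theta_jC_j$ have the L\'evy density
\[
\one\{t\ge2^{-j}\}\,\nu_0(y/R_j)/R_j\le CR_jy^{-2}e^{-y^2/(8R_j^2)}.
\]
For small $c_2$, the sums over $j$ of these rates and densities are below those of $X$. The remaining L\'evy density is l.s.c. By the L\'evy--It\^o decomposition, $X$ has the finite-dimensional laws of
\begin{equation}\label{split}
X^{(0)}+\sum_{j\ge1}\Theta_jC_j,
\end{equation}
where $X^{(0)}$ is independent of the $C_j$ and is free given some $\sigma$-field $\mathcal F_0$.

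\emph{Step 2: The induction.} We construct processes $X^{(j)}$, free given increasing $\sigma$-fields $\mathcal F_j$, such that
\begin{equation}\label{partial}
X^{(j)}\twin{2}X^{(0)}+\sum_{k\le j}\Theta_kC_k.
\end{equation}
Let $\osc(f,h)=\sup_{|t-s|\le h}|f(t)-f(s)|$, and let $J(f)$ be the largest absolute jump of $f$. Then $\osc(f,h)\to J(f)$ as $h\to0$. Once $X^{(j)}$ is defined, fix a number $h_j>0$ with
\begin{equation}\label{hj}
\Prob\big(\osc(X^{(j)},h_j)>J(X^{(j)})+2^{-j}\big)\le2^{-j}.
\end{equation}

At step $j$, we work conditionally on $\mathcal F_{j-1}$. Call a jump of $X^{(j-1)}$ eligible if its box $I\times J$ has $\inf I>2^{-j}$. If there is none, add an independent copy of $\Theta_jC_j$, and count the step as $\Omega_0$ with $D_j=C_j$.

Otherwise, select an eligible jump $(\tau,y)$ whose box has the largest size. One exists because the path is c\`adl\`ag. Write $X^{(j-1)}=X'+S_{\tau,y}$. The two terms are conditionally independent, and $X'$ is continuous at $\tau$. Choose a rational, $\mathcal F_{j-1}$-measurable $\epsilon_j>0$ such that
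\begin{equation}\label{epsj}
\epsilon_j\le2^{-j-2}\min(|I|,h_0,\dots,h_{j-1}),\qquad\Prob\Big(\sup_{|t-\tau|\le\epsilon_j}|X'(t)-X'(\tau)|>2^{-j}\,\Big|\,\mathcal F_{j-1}\Big)\le2^{-j}.
\end{equation}
We have $S_{\tau,y}=\Theta_jS_{\tau-2^{-j},\,y/R_j}$. Apply Proposition \ref{prop-one} to the pair $(\tau-2^{-j},y/R_j)$, with tolerance $\epsilon_j$ and fresh randomness. Denote its output by $\widehat S_j$, $\mathcal H_j$ and $D_j$, and put
\[
X^{(j)}=X'+\Theta_j\widehat S_j.
\]
Conditional independence gives \eqref{partial}. It also shows that $X^{(j)}$ is free given the $\sigma$-field $\mathcal F_j$ generated by $\mathcal F_{j-1}$, $\mathcal H_j$ and the labels of the new boxes. Jumps that survive the step keep their boxes.

\emph{Step 3: The jumps disappear.} By the Borel--Cantelli lemma, almost surely all but finitely many steps fall in $\Omega_0\cup\Omega_1$ and avoid the exceptional events in \eqref{hj} and \eqref{epsj}. Over these steps, the numbers $d_j=2^{-j}+R_j\|D_j\|$ are almost surely summable, by Proposition \ref{prop-one}$(iv)$.

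Fix $x>0$. From some step on, no new jump larger than $x/2$ is created. The finite set of such jumps is then eventually constant, and all its members are eventually eligible. Suppose that one of them exceeds $x$. Then the selected jump exceeds $x/2$ at every later step. But $\Omega_1$ has conditional probability at least $p_1$ whenever a jump is selected. By L\'evy's conditional Borel--Cantelli lemma, it occurs infinitely often, and it removes the selected jump. This contradiction shows that $J(X^{(j)})\to0$ almost surely.

\emph{Step 4: The limit is continuous.} At a late step $j$, we have $|X^{(j)}(t)-X^{(j-1)}(t)|\le d_j$ unless $\Omega_1$ occurs and $t\in[\tau,\tau+\epsilon_j]$. For fixed $t$, this exception has probability at most $2^{-j}$, by \eqref{epsj}. So $Z(t)=\lim_jX^{(j)}(t)$ exists almost surely for all rational $t$.

In the exceptional case, $X^{(j)}(t)$ is within $d_j$ of a point between $X^{(j-1)}(\tau-)$ and $X^{(j-1)}(\tau)$. Hence, at every late step and for every $h$,
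\[
\osc(X^{(j)},h)\le\osc(X^{(j-1)},h+2\epsilon_j)+2d_j,
\]
with $\epsilon_j=0$ if no jump was selected. Since $\sum_{k>j}2\epsilon_k\le h_j/2$, iteration and \eqref{hj} give, on the rationals and for large $j$,
\[
\osc(Z,h_j/2)\le J(X^{(j)})+2^{-j}+2\sum_{k>j}d_k.
\]
The right side tends to zero. So $Z$ is uniformly continuous on the rationals and extends to a continuous process on $[0,1]$.

By \eqref{split} and \eqref{partial}, $Z$ and $X$ have the same two-time marginals at rational times. Both processes are continuous in probability, so the marginals agree at all times. This proves Theorem \ref{thm-twin}. \hfill$\Box$

\end{document}
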